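\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Singularities of Spectral Densities]{Singularities of Spectral Densities for Local Functionals of Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We locate the singularities of the spectral density of any square-integrable functional of the sine process that depends only on the particles in a bounded interval. Between consecutive multiples of $2\pi$ the density coincides with an entire function. It is singular at $2\pi m$, $m\neq0$, exactly when the functional is not a polynomial of degree less than $|m|$ in the configuration. Unless the functional is constant, its correlations do not decay faster than every power. A nonconstant multiplicative functional given by a bounded, compactly supported function has a singularity at every multiple of $2\pi$. For the Fourier projection onto $[-b,-a]\cup[a,b]$ with $a/b$ irrational, its spectral density is infinitely differentiable on no interval.
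\end{abstract}

\maketitle

\section{Introduction and statement of the main result}

\subsection{Local functionals and their spectral densities}
Let $d\ge2$ be even, let $b_1<\dots<b_d$, and set
\[
B=[b_1,b_2]\cup\dots\cup[b_{d-1},b_d],\qquad
\Pi(x,y)=\frac1{2\pi}\int_B e^{ip(x-y)}\,dp .
\]
We write $\hat f(\lambda)=\int e^{-i\lambda t}f(t)\,dt$. The operator $\Pi$ is the orthogonal projection of $L_2(\R)$ onto the space $\mathcal H$ of functions whose Fourier transform is supported in $B$. Let $\mathbb P$ be the corresponding determinantal measure on $\operatorname{Conf}(\R)$, see \cite{Macchi,Soshnikov}. It is invariant under the translations $g_tX=X+t$. The choice $B=[-\pi,\pi]$ gives the sine process. For a bounded Borel function $f$ with compact support, write
\[
\Psi_{1+f}(X)=\prod_{x\in X}(1+f(x)),\qquad
D_f=\E\Psi_{1+f}=\det(1+\Pi f\Pi).
\]

For $I=[-\ell,\ell]$, let $\mathscr L(I)\subset L_2(\mathbb P)$ be the subspace of complex-valued functions of $X\cap I$. A \emph{local functional} is an element of one of the spaces $\mathscr L(I)$. In particular, local functionals are always square-integrable. The correlation function and the spectral density of a local functional $F$ are
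\[
C_F(t)=\E\,(F\circ g_t)\overline F-|\E F|^2,\qquad \rho_F=\widehat{C_F}.
\]

The law of $X\cap I$ has a positive density on $m$-point configurations for every $m$, see \eqref{janossy}. We may therefore regard $F$ as a function of finite subsets of $I$, defined Lebesgue almost everywhere, and write
\[
F(X)=\sum_{Y\subset X\cap I}\varphi_F(Y),\qquad
\varphi_F(Y)=\sum_{Z\subset Y}(-1)^{|Y\setminus Z|}F(Z).
\]
The \emph{degree} $\deg F$ is the supremum of those $m$ for which $\varphi_F$ does not vanish almost everywhere on $I^m$, with $\deg0=0$. Constants have degree zero, and nonzero additive functionals have degree one. For $F=\Psi_{1+f}$ we have $\varphi_F(Y)=\prod_{y\in Y}f(y)$, so the degree is infinite unless $f=0$ almost everywhere.

Bufetov \cite{Bufetov} proved that, under the sine process, multiplicative functionals with $D_f\ne0$ and $f(t)=O(t^{-2})$ have correlations of order at most $t^{-2}$. He deduced that their spectral densities lie in the Sobolev space $H^1$, and asked for lower bounds on the correlations. We ask a finer question: \emph{at which frequencies does the spectral density fail to be smooth, and what do these frequencies say about the functional?}

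\subsection{A general theorem on singularities}
Let
\[
Q=\{k\in\mathbb Z^d:\ k_1+\dots+k_d=0\}.
\]
For $k\in Q$, set
\begin{gather*}
\omega_k=\sum_jk_jb_j,\qquad \chi(k)=(-1)^{k_2+k_4+\dots+k_d},\\
|k|^2=\sum_jk_j^2,\qquad \nu(k)=\max\Bigl(1,\frac12\sum_j|k_j|\Bigr).
\end{gather*}

\begin{theorem}\label{main}
For every local functional $F$, the function $C_F$ is integrable, and there exist entire functions $E$ and $G_k$, $k\in Q$, such that
\begin{equation}\label{main-formula}
\rho_F(\lambda)=E(\lambda)+\sum_{k\in Q}\chi(k)\,|\lambda-\omega_k|\,G_k(\lambda),\qquad\lambda\in\R,
\end{equation}
and the following hold.
\begin{enumerate}
\item The series $\sum_k(1+|k|)\sup|G_k|$, with the supremum taken over any fixed disc in $\C$, converges.
\item The function $G_k$ is nonnegative on $\R$. If $k\ne0$, it vanishes at $\omega_k$ to order at least $|k|^2-2$.
\item The function $G_k$ is identically zero if and only if $\deg F<\nu(k)$.
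\end{enumerate}
\end{theorem}

Different vectors $k$ may give the same frequency $\omega_k$. Their contributions to \eqref{main-formula} have the same sign provided that
\begin{equation}\label{nonres}
\chi(k)=1\quad\text{for every $k\in Q$ with $\omega_k=0$.}
\end{equation}
Condition \eqref{nonres} holds if the numbers $b_j-b_1$, $j\geq2$, are rationally independent, and in particular for the sine process. It also holds for $B=[-b,-a]\cup[a,b]$ with $a/b$ irrational, since in that case $\omega_k=0$ forces $k=(m,-m,-m,m)$.

\begin{corollary}\label{cor-sing}
Let $B$ satisfy \eqref{nonres} and let $F$ be local. The singular support of $\rho_F$ is the closure of the set
\[
\{\omega_k:\ k\in Q,\ \nu(k)\le\deg F\}.
\]
If, moreover, the differences $b_j-b_1$ are not all commensurable and $\deg F=\infty$, then $\rho_F$ is infinitely differentiable on no interval.
\end{corollary}

The last statement applies, for example, to every nonconstant $\Psi_{1+f}$ with bounded, compactly supported $f$, under the process with kernel
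\[
\frac{\sin b(x-y)-\sin a(x-y)}{\pi(x-y)},\qquad 0<a<b,\quad a/b\notin\mathbb Q .
\]

\begin{corollary}\label{cor-decay}
Let $B$ satisfy \eqref{nonres} and let $F$ be local and nonconstant. There exist an integer $\kappa=\kappa(F)\ge1$ and a nonzero trigonometric polynomial $P$, with frequencies among the $\omega_k$, such that
\[
C_F(t)=t^{-2\kappa}P(t)+O(|t|^{-2\kappa-1}),\qquad |t|\to\infty .
\]
In particular, $\limsup_{t\to\infty}t^{2\kappa}|C_F(t)|>0$, and $\rho_F\in H^s$ if and only if $s<2\kappa-\frac12$.
\end{corollary}

\subsection{Local functionals of the sine process}
For the sine process we have $k=(-m,m)$ and $\omega_k=2\pi m$, and we write $G_m$ for $G_k$. Formula \eqref{main-formula} becomes
\[
\rho_F(\lambda)=E(\lambda)+\sum_{m\in\mathbb Z}(-1)^m|\lambda-2\pi m|\,G_m(\lambda).
\]

\begin{corollary}\label{cor-sine}
Let $F$ be a local functional of the sine process. On each interval $[2\pi m,2\pi(m+1)]$ the density $\rho_F$ coincides with an entire function. For $m\ne0$, it is of class $C^{2m^2-2}$ near $2\pi m$, and it is of class $C^\infty$ near $2\pi m$ if and only if $\deg F<|m|$. It is of class $C^\infty$ near $0$ if and only if $F$ is constant.
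\end{corollary}

Thus the degree of a local functional can be read off its spectral density. For multiplicative functionals we have more precise information.

\begin{theorem}\label{mult}
Consider the sine process and functionals $F=\Psi_{1+f}$, where $f$ is bounded, compactly supported and not almost everywhere zero.
\begin{enumerate}
\item If $D_f\ne0$, then $\rho_F(\lambda)>0$ for every $\lambda\in\R$.
\item If $f\ge0$, or if $-1\le f\le0$, then $\kappa(F)=1$.
\item Every positive integer equals $\kappa(F)$ for some real $f\in C_c^\infty(\R)$.
\item There exist $\ell>0$ and $z\in(0,1)$ such that, for $f=z1_{[-\ell,\ell]}$ and every $m\ne0$, the derivative of $\rho_F$ of order $2m^2-1$ has a nonzero jump at $2\pi m$.
\end{enumerate}
\end{theorem}

Corollary \ref{cor-decay} and parts (2) and (3) of Theorem \ref{mult} answer the question in \cite{Bufetov} for autocorrelations under the sine process, when $f$ has compact support.

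The singularity at the origin governs ergodic integrals. Let $V_F(\tau)$ be the variance of $\int_0^\tau F\circ g_t\,dt$, and let $\#_I$ be the number of particles in $I$.

\begin{corollary}\label{cor-erg}
For the sine process, let $F\in\mathscr L(I)$ satisfy $V_F(\tau)=o(\tau)$ as $\tau\to\infty$. Then $F=c\,\#_I+F_0$, where $c\in\C$ and $V_{F_0}$ is bounded.
\end{corollary}

The frequencies $2\pi m$ and the exponents $2m^2$ are familiar in physics. They are predicted by Haldane's theory of one-dimensional quantum fluids \cite{Haldane}, and the amplitudes have been related to form factors in \cite{KKMST,SGCI}. The point of Theorem \ref{main} is that the expansion converges for every local functional, that each term has a sign, and that the degree alone decides whether a term is present.

For additive functionals, Theorem \ref{main} reduces to a formula of Soshnikov \cite{Soshnikov}. For the sine-$\beta$ process, Dumaz and Malvy \cite{DM} bound truncated correlation functions from above, and the leading asymptotics of the pair correlation are studied in \cite{QV,Assiotis}. Frommer and Hanke \cite{FH}, see also Bj\"orklund \cite{Bjorklund}, show that pair statistics of projection processes have variance of volume order. Part (1) of Theorem \ref{mult} at $\lambda=0$ is an analogue for multiplicative functionals.

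\subsection{Outline of the proof of Theorem \ref{main}}
Fix $I=[-\ell,\ell]$, and let $K$ be the operator on $L_2(I)$ with kernel $\Pi(x,y)$. Put $e_p(x)=e^{ipx}$. For bounded $f$ supported in $I$ with $D_f\ne0$, set
\[
T_f=(1+fK)^{-1}f,\qquad T_f(p,q)=\langle T_fe_q,e_{\bar p}\rangle_{L_2(I)},\quad p,q\in\C .
\]
The first step is to extend the minors of this kernel to all local functionals.

\begin{lemma}\label{ff}
To every $F\in\mathscr L(I)$ and $n\ge1$ one can assign an entire function $T_n^F(p,q)$ on $\C^n\times\C^n$, linear in $F$ and antisymmetric in $p$ and in $q$, with the following properties. If $F=\Psi_{1+f}$ and $D_f\ne0$, then
\begin{equation}\label{ff-mult}
T_n^F(p,q)=D_f\det\bigl[T_f(p_j,q_l)\bigr]_{j,l=1}^n .
\end{equation}
For every $r>0$ there is a constant $C_r$, depending also on $B$ and $I$, such that
\begin{equation}\label{ff-bound}
|T_n^F(p,q)|\le C_r\|F\|_{L_2}\,e^{-n^2}\quad\text{whenever}\quad\sum_j(|p_j|+|q_j|)\le rn .
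\end{equation}
\end{lemma}

We call the functions $T_n^F$ the form factors of $F$, and put $T_0^F=\E F$. Set
\[
c_n=\frac1{n!^2(2\pi)^{2n}},\qquad \Sigma(p,q)=\sum_{j=1}^n(p_j-q_j).
\]

\begin{lemma}\label{cov}
For $F\in\mathscr L(I)$ and $|t|>2\ell$, we have
\[
C_F(t)=\sum_{n\ge1}(-1)^nc_n\int_{B^n\times B^n}|T_n^F(p,q)|^2e^{it\Sigma(p,q)}\,dp\,dq .
\]
\end{lemma}

\begin{lemma}\label{degree}
Let $F\in\mathscr L(I)$ and $m\geq 0$. Then $\deg F\le m$ if and only if $T_n^F\equiv0$ for all $n>m$.
\end{lemma}

The values of $C_F$ on $[-2\ell,2\ell]$ contribute an entire function to $\rho_F$. By Lemma \ref{cov}, the singularities therefore come from the images under $\Sigma$ of analytic densities on $B^{2n}$. We decompose $B^{2n}$ into cones, one at each vertex. The sign of a cone absorbs the factor $(-1)^n$, so that all cones contributing to $G_k$ enter with the same sign. Lemma \ref{degree} then shows when $G_k$ vanishes.

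Lemmas \ref{ff} and \ref{cov} are proved in Section \ref{sec-ff}, and Lemma \ref{degree} in Section \ref{sec-degree}. Theorem \ref{main} is proved in Section \ref{sec-main}, and Theorem \ref{mult} in Section \ref{sec-sine}. Two auxiliary estimates are deferred to Section \ref{sec-bounds}.

\section{Proofs of Lemmas \ref{ff} and \ref{cov}}\label{sec-ff}

The operator $K$ is positive and of trace class. Since no nonzero element of $\mathcal H$ is supported in $I$, we have $\|K\|<1$. Set $R=(1-K)^{-1}$ and $L=KR$. For a finite set $X\subset I$, let $K_X$ and $L_X$ be the matrices obtained by restricting the continuous kernels of $K$ and $L$ to $X\times X$. Exponentials are linearly independent on $B$, so $K_X>0$. The identity $L=K+KRK$ gives $L_X\ge K_X$. We use Macchi's formula \cite{Macchi}:
\begin{equation}\label{janossy}
\E F=\det(1-K)\sum_{m\ge0}\frac1{m!}\int_{I^m}F(X)\det L_X\,dX .
\end{equation}

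The functionals $\Psi_{1+f}$ with $f$ supported in $I$ and $\|f\|_\infty<1$ satisfy $D_f\ne0$ and span a dense subspace of $\mathscr L(I)$. Indeed, suppose that $F$ is orthogonal to all of them. Under the complex measure $\overline F\,d\mathbb P$, the joint generating functions of the numbers of particles in disjoint subsets of $I$ then vanish on an open subset of the unit polydisc. Hence they vanish identically, and $F=0$.

\subsection{Proof of Lemma \ref{ff}}
For a finite set $X\subset I$ and $p,q\in\C$, put
\[
w_X(p,q)=\bigl\langle L_X^{-1}(Re_q)|_X,\,(Re_{\bar p})|_X\bigr\rangle_{\C^X}-\langle Re_q,e_{\bar p}\rangle_{L_2(I)} .
\]
This function is entire in $p$ and $q$. We define
\begin{equation}\label{ff-def}
T_n^F(p,q)=\E\Bigl(F(X)\det\bigl[w_{X\cap I}(p_j,q_l)\bigr]_{j,l=1}^n\Bigr).
\end{equation}

We first estimate $w_X$. The matrix $K_X$ is the Gram matrix of the reproducing kernels of $\mathcal H$ at the points of $X$. Hence, for every $u\in\mathcal H$,
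\[
\langle L_X^{-1}u|_X,u|_X\rangle\le\langle K_X^{-1}u|_X,u|_X\rangle\le\|u\|^2 .
\]
Write $Re_q=e_q+KRe_q$. The second term is the restriction to $I$ of an element of $\mathcal H$ of norm at most $Ce^{\ell|q|}$. The first term is interpolated on $X$ by Lemma \ref{interp} below. With $N=|X|$, the Cauchy--Schwarz inequality gives
\[
|w_X(p,q)|\le a_N(p)a_N(q),\qquad a_N(q)=\bigl(C(1+|q|)\bigr)^{N+1}e^{C|q|}.
\]
Suppose that $\sum(|p_j|+|q_j|)\le rn$. By the inequality of arithmetic and geometric means, the modulus of the determinant in \eqref{ff-def} is at most
\[
n!\,e^{Crn}\bigl(C(1+r)\bigr)^{2n(N+1)} .
\]
By Lemma \ref{count}, the $L_2(\mathbb P)$-norm of this expression is $e^{o(n^2)}$ for fixed $r$. Thus $T_n^F$ is well defined and entire, and for every $r$ we have
\begin{equation}\label{rough}
|T_n^F(p,q)|\le C_r'\|F\|_{L_2}e^{n^2}\quad\text{whenever}\quad\sum_j(|p_j|+|q_j|)\le rn .
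\end{equation}
An analytic function that is antisymmetric in $n$ variables is divisible by their Vandermonde determinant. The function $z\mapsto T_n^F(zp,zq)$ therefore vanishes at $0$ to order at least $n(n-1)$. Apply the Schwarz lemma in the disc $|z|\le e^3$, using \eqref{rough} with $e^3r$ in place of $r$. We gain a factor $e^{-3n(n-1)}$, and \eqref{ff-bound} follows.

It remains to verify \eqref{ff-mult}. Let $U,V:\C^n\to L_2(I)$ have columns $e_{q_l}$ and $e_{\bar p_j}$, respectively. For small $s\in\C$, set
\[
K^s=K+sUV^*,\qquad L^s=K^s(1-K^s)^{-1},\qquad M=V^*RU .
\]
Then
\begin{gather*}
\det(1-K^s)=\det(1-K)\det(1-sM),\\
L^s=L+sRU(1-sM)^{-1}(RV)^* .
\end{gather*}
Restricting the second identity to $X$ and taking determinants, we obtain
\[
\det(1-K^s)\det L^s_X=\det(1-K)\det L_X\cdot\det\bigl(1+s[w_X(p_j,q_l)]\bigr).
\]
Formula \eqref{janossy} and the Fredholm expansion now yield
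\begin{multline*}
\E\Bigl(\Psi_{1+f}\det\bigl(1+s[w_{X\cap I}(p_j,q_l)]\bigr)\Bigr)
=\det(1-K^s)\det\bigl(1+(1+f)L^s\bigr)\\
=\det(1+fK^s)=D_f\det(1+sV^*T_fU).
\end{multline*}
Comparing the coefficients of $s^n$ gives \eqref{ff-mult}. $\blacksquare$

\subsection{Proof of Lemma \ref{cov}}
We show that, for $F_1,F_2\in\mathscr L(I)$ and $|t|>2\ell$,
\begin{equation}\label{bilinear}
\E\,(F_1\circ g_t)\overline{F_2}=\sum_{n\ge0}(-1)^nc_n\int_{B^{2n}}T_n^{F_1}\overline{T_n^{F_2}}\,e^{it\Sigma}\,dp\,dq .
\end{equation}
By \eqref{ff-bound}, both sides are continuous sesquilinear forms. We may therefore assume that $F_1=\Psi_{1+f}$ and $F_2=\Psi_{1+h}$, with $D_f,D_h\ne0$.

Identify $\mathcal H$ with $L_2(B)$ by the Fourier transform. The operator
\[
A_f=\Pi f\Pi(1+\Pi f\Pi)^{-1}=\Pi T_f\Pi
\]
has kernel $T_f(p,q)/2\pi$. Let $\mathbf T_n^F$ be the operator on $\wedge^nL_2(B)$ with kernel $\sqrt{c_n}\,T_n^F(p,q)$. Formula \eqref{ff-mult} gives
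\begin{equation}\label{wedge}
\mathbf T_n^{\Psi_{1+f}}=D_f\wedge^nA_f .
\end{equation}
Put $f_t=f(\cdot+t)$, so that $\Psi_{1+f}\circ g_t=\Psi_{1+f_t}$. Replacing $f$ by $f_t$ multiplies the kernel of $A_f$ by $e^{it(p-q)}$.

Since $f_t\bar h=0$, the left side of \eqref{bilinear} equals $\det(1+S_1+S_2)$, where $S_1=\Pi f_t\Pi$ and $S_2=\Pi\bar h\Pi$. As in \cite[Lemma 1]{Bufetov}, we write
\[
1+S_1+S_2=(1+S_1)(1+S_2)-S_1S_2=(1+S_1)(1-A_{f_t}A_h^*)(1+S_2).
\]
The left side of \eqref{bilinear} is thus
\[
D_f\overline{D_h}\det(1-A_{f_t}A_h^*)=D_f\overline{D_h}\sum_{n\ge0}(-1)^n\tr\bigl(\wedge^nA_{f_t}(\wedge^nA_h)^*\bigr).
\]
By \eqref{wedge}, this is the right side. $\blacksquare$

\section{The degree in terms of form factors and proof of Lemma \ref{degree}}\label{sec-degree}

We regard the expectation of $F$ as a function of the correlation kernel. Its Taylor expansion at $0$ is given by $\varphi_F$, and its Taylor expansion at $\Pi$ by the form factors. We show that one expansion terminates exactly when the other does.

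A bounded operator $A$ on $\mathcal H$ has the kernel $A(x,y)=\langle A\Pi(\cdot,y),\Pi(\cdot,x)\rangle$. Set
\[
\Theta_n(A)=\frac1{n!}\int_{I^n}\varphi_F(Y)\det A_Y\,dY,\qquad\Theta(A)=\sum_{n\ge0}\Theta_n(A).
\]
The number $\det A_Y$ is a diagonal matrix element of $\wedge^nA$, so $|\det A_Y|\le\|A\|^n\det K_Y$. For $Z\subset Y$, Fischer's inequality gives
\[
\det K_Y\le\det K_Z\det K_{Y\setminus Z}\le\det L_Z\det K_{Y\setminus Z}.
\]
Together with \eqref{janossy} and the definition of $\varphi_F$, this yields
\begin{equation}\label{dominate}
\sum_{n\ge0}\frac1{n!}\int_{I^n}|\varphi_F(Y)|\det K_Y\,dY\le\frac{\det(1+K)}{\det(1-K)}\,\E|F| .
\end{equation}
Consequently, for $\|A\|\le1$ the number $\Theta(A)$ is well defined and depends continuously on $F$. By dominated convergence, $\Theta$ is also continuous along strongly convergent sequences of contractions.

Let $A$ have finite rank, with $0\le A\le1$. Then
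\begin{equation}\label{taylor}
\Theta(1-A)=\sum_{n=0}^{\operatorname{rank}A}(-1)^n\tr\bigl(\mathbf T_n^F\wedge^nA\bigr).
\end{equation}
Indeed, both sides are continuous linear functionals of $F\in\mathscr L(I)$. For $F=\Psi_{1+f}$ with $D_f\ne0$, they are equal because
\[
\det\bigl(1+\Pi f\Pi(1-A)\bigr)=D_f\det(1-A_fA).
\]
We will use twice the fact that a polynomial in the entries of a complex matrix that vanishes on all positive contractions is zero.

Suppose that $\deg F\le m$. Then $\Theta(1-sA)$ is a polynomial of degree at most $m$ in $s\in[0,1]$. For $n>m$, formula \eqref{taylor} shows that $\tr(\mathbf T_n^F\wedge^nA)=0$. This holds for all positive contractions of finite rank, and hence for all $A$ of finite rank. Take
\begin{equation}\label{rank-n}
A=\sum_{j=1}^n\langle\,\cdot\,,u_j\rangle u_j',\qquad u_j,u_j'\in\mathcal H .
\end{equation}
We find that all matrix elements of $\mathbf T_n^F$ between decomposable vectors vanish. Thus $T_n^F=0$ on $B^{2n}$, and by analyticity everywhere.

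Conversely, suppose that $T_n^F\equiv0$ for all $n>m$. Let $0\le A\le1$, and let $P_j$ be finite-rank orthogonal projections increasing to the identity of $\mathcal H$. By \eqref{taylor}, the functions
\[
s\mapsto\Theta\bigl(1-P_j(1-sA)P_j\bigr),\qquad s\in[0,1],
\]
are polynomials of degree at most $m$. Their pointwise limit $\Theta(sA)=\sum_ns^n\Theta_n(A)$ is then also such a polynomial. Fix $n>m$. We have shown that $\Theta_n$ vanishes on positive contractions, and hence on all operators of finite rank. For the operator \eqref{rank-n}, this means that
\[
\int_{I^n}\varphi_F(y_1,\dots,y_n)\det[u_j'(y_l)]\,\overline{\det[u_j(y_l)]}\,dy=0 .
\]

Choose linearly independent $u_1,\dots,u_n$ whose Fourier transforms have compact support in the interior of $B$. We may then take $u_j'=\zeta u_j$, where $\zeta$ is any trigonometric polynomial with sufficiently small frequencies. The function $\varphi_F\,|\det[u_j(y_l)]|^2$ is symmetric, and it is integrable on $I^n$ by \eqref{dominate}. Its integral against $\zeta^{\otimes n}$ vanishes for all such $\zeta$. By polarization, its Fourier transform vanishes near the origin. This Fourier transform is entire, so the function is zero. Finally, $\det[u_j(y_l)]$ is analytic and not identically zero. Therefore $\varphi_F=0$ almost everywhere on $I^n$. $\blacksquare$

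\section{Singularities of the spectral density}\label{sec-main}

\subsection{Proof of Theorem \ref{main}}
Let $\mathcal V_n=\{b_1,\dots,b_d\}^{2n}$, $n\geq1$, be the set of vertices of $B^n\times B^n$. For $v=(p^v,q^v)\in\mathcal V_n$, let $\alpha_j$ and $\alpha_j'$ be the numbers of coordinates equal to $b_j$ in $p^v$ and in $q^v$, respectively. Set
\[
k(v)=\alpha-\alpha'\in Q,\qquad\omega_v=\Sigma(v)=\omega_{k(v)},\qquad\chi_v=\chi(k(v)).
\]
The set $\mathcal V_n$ contains a vertex with $k(v)=k$ if and only if $n\ge\nu(k)$. With $\beta=\max|b_j|$, we have $|\omega_v|\le2\beta n$ and $|k(v)|\le2n$.

Let $\Delta_n$ be the simplex of points $(\xi,\eta)\in\R_+^n\times\R_+^n$ whose coordinates sum to $1$. We equip it with Lebesgue measure in the first $2n-1$ coordinates. The function $H_n(p,q)=T_n^F(p,q)\overline{T_n^F(\bar p,\bar q)}$ is entire and equals $|T_n^F|^2$ at real points. Define an entire function $G_v$, nonnegative on $\R$, by
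\begin{equation}\label{Gv}
G_v(\omega_v+\mu)=\pi c_n\,\mu^{2n-2}\int_{\Delta_n}H_n(p^v+\mu\xi,\,q^v-\mu\eta)\,d(\xi,\eta).
\end{equation}
If $|\omega_v+\mu|\le rn$, then the moduli of the arguments of $H_n$ sum to at most $(r+4\beta)n$. Since $|\mathcal V_n|=d^{2n}$, estimate \eqref{ff-bound} gives, for every $r>0$,
\begin{equation}\label{G-bound}
\sum_{v\in\mathcal V_n}\ \sup_{\lambda\in\C,\,|\lambda|\le rn}|G_v(\lambda)|=O(e^{-n^2}).
\end{equation}

Let $\sigma_n$ be the density of the image under $\Sigma$ of the measure $2\pi(-1)^nc_nH_n\,dp\,dq$ on $B^{2n}$. To compute it, we use the decomposition of a box into cones, a special case of the Lawrence--Varchenko formula \cite{Lawrence}. For almost all real $x$,
\[
1_B(x)=\sum_{j=1}^d(-1)^{j-1}1_{\{x>b_j\}},\qquad
-1_B(x)=\sum_{j=1}^d(-1)^{j-1}1_{\{x<b_j\}} .
\]
Apply the first identity to each $p_l$ and the second to each $q_l$. Multiplying, we get
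\[
(-1)^n1_{B^{2n}}(p,q)=\sum_{v\in\mathcal V_n}\chi_v\prod_{l=1}^n1_{\{p_l>p_l^v\}}1_{\{q_l<q_l^v\}}
\]
almost everywhere. The section of the cone at $v$ by the hyperplane $\Sigma=\omega_v+\mu$ is empty for $\mu<0$. For $\mu>0$ it is the simplex in \eqref{Gv}, and the Jacobian of its parametrization is $\mu^{2n-1}$. Hence
\[
\sigma_n(\lambda)=2\sum_{v\in\mathcal V_n}\chi_v\,(\lambda-\omega_v)_+\,G_v(\lambda).
\]
Since $\sigma_n$ vanishes for $|\lambda|>2\beta n$, the entire function $\sum_v\chi_v(\lambda-\omega_v)G_v(\lambda)$ is identically zero. Subtracting it, we obtain
\begin{equation}\label{sigma}
\sigma_n(\lambda)=\sum_{v\in\mathcal V_n}\chi_v\,|\lambda-\omega_v|\,G_v(\lambda).
\end{equation}

By \eqref{G-bound} and Cauchy's estimates, both $\|\sigma_n\|_{L_1}$ and the total variation of the measure $\sigma_n''$ are $O(n^2e^{-n^2})$. The inverse Fourier transform $\check\sigma$ of $\sigma=\sum_n\sigma_n$ is therefore bounded and is $O(t^{-2})$. By Lemma \ref{cov}, the bounded function $C_F-\check\sigma$ vanishes for $|t|>2\ell$. It follows that $C_F$ is integrable and that $E=\rho_F-\sigma$ is entire. Setting
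\[
G_k=\sum_{v:\,k(v)=k}G_v,
\]
we obtain \eqref{main-formula}, and assertion (1) follows from \eqref{G-bound}.

Let $r_v\in\{0,1,\dots,\infty\}$ be the order of vanishing of $T_n^F$ at $v\in\mathcal V_n$. A nonzero homogeneous polynomial does not vanish identically on $\Delta_n$. Thus \eqref{Gv} gives
\begin{equation}\label{order}
\operatorname{ord}_{\omega_v}G_v=2n-2+2r_v .
\end{equation}
Since the functions $G_v$ are nonnegative, the order of $G_k$ at $\omega_k$ is the minimum of these numbers over the vertices with $k(v)=k$. Antisymmetry in each group of equal coordinates of $p^v$ and of $q^v$ gives
\[
2r_v\ge\sum_j\bigl(\alpha_j(\alpha_j-1)+\alpha_j'(\alpha_j'-1)\bigr).
\]
Hence
\[
2n-2+2r_v\ge\sum_j\bigl(\alpha_j^2+(\alpha_j')^2\bigr)-2\ge|k(v)|^2-2,
\]
which proves (2).

Finally, $G_k\equiv0$ if and only if $r_v=\infty$ for all $v$ with $k(v)=k$. This means that $T_n^F\equiv0$ for all $n\ge\nu(k)$. Lemma \ref{degree} now gives (3). $\blacksquare$

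\subsection{Proofs of Corollaries \ref{cor-sing} and \ref{cor-sine}}
Consider an open interval containing no $\omega_k$ with $\nu(k)\le\deg F$. In each nonzero term of \eqref{main-formula}, the sign of $\lambda-\omega_k$ is constant on this interval. By assertion (1) of Theorem \ref{main}, $\rho_F$ coincides there with an entire function.

Now let $\omega=\omega_{k_0}$, where $\nu(k_0)\le\deg F$. By \eqref{nonres}, the terms with $\omega_k=\omega$ add up to $\chi(k_0)|\lambda-\omega|G(\lambda)$, where $G$ is entire and $G\ge G_{k_0}$ on $\R$. Thus $G$ has a finite even order $2r$ at $\omega$, and the derivative of order $2r+1$ of $|\lambda-\omega|G(\lambda)$ has a nonzero jump at $\omega$.

Among the remaining terms, only finitely many have $|k|^2<2r+4$, and they are analytic near $\omega$. Each of the others is $\operatorname{sgn}(\lambda-\omega_k)$ times an entire function vanishing at $\omega_k$ to order at least $2r+3$. By assertion (1) and Cauchy's estimates, their sum is of class $C^{2r+1}$. Hence $\rho_F$ is not of class $C^{2r+1}$ in any neighbourhood of $\omega$.

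This identifies the singular support. The numbers $\omega_k$ form the group generated by the differences $b_j-b_1$, which is dense unless these differences are commensurable. Corollary \ref{cor-sing} follows. Corollary \ref{cor-sine} follows from the same argument and assertion (2), since for the sine process $|k|^2=2m^2$ and $\nu(k)=\max(1,|m|)$. $\blacksquare$

\subsection{Proof of Corollary \ref{cor-decay}}
By Lemma \ref{degree}, some $T_n^F$ with $n\ge1$ is not identically zero. The number
\begin{equation}\label{kappa}
\kappa=\min\{n+r_v:\ n\ge1,\ v\in\mathcal V_n\}
\end{equation}
is therefore finite. By \eqref{order}, every $G_v$ vanishes at $\omega_v$ to order at least $2\kappa-2$. Let $a_v\ge0$ be its Taylor coefficient of order $2\kappa-2$ at that point. At least one $a_v$ is positive, and $a_v=0$ for $v\in\mathcal V_n$ with $n>\kappa$.

Differentiating \eqref{sigma} in the sense of distributions, we get
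\[
\sigma_n^{(2\kappa)}=2(2\kappa-1)!\sum_{v\in\mathcal V_n}\chi_va_v\delta_{\omega_v}+\psi_n .
\]
Here $\psi_n$ is a function supported in $[-2\beta n,2\beta n]$. By \eqref{G-bound} and Cauchy's estimates, its total variation is $O(n^2e^{-n^2})$. Taking inverse Fourier transforms and summing over $n$, we obtain
\[
t^{2\kappa}C_F(t)=\frac{(-1)^\kappa(2\kappa-1)!}{\pi}\sum_v\chi_va_ve^{i\omega_vt}+O(|t|^{-1}).
\]
By \eqref{nonres}, terms with equal frequencies have equal signs, so the trigonometric polynomial $P$ on the right is nonzero. The remaining assertions follow because $|P|^2$ is bounded and has a positive mean value. $\blacksquare$

\section{Multiplicative functionals and ergodic integrals of the sine process}\label{sec-sine}

\subsection{Proof of Theorem \ref{mult}}
(1) We use the expansion in particles and holes, standard in the theory of free fermions. Set
\[
Z_f=(1-\Pi)f\Pi(1+\Pi f\Pi)^{-1}=(1-\Pi)T_f\Pi .
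\]
In the Fourier representation this Hilbert--Schmidt operator has kernel $T_f(p,q)/2\pi$, where $p\notin B$ and $q\in B$. For every $t$, we have on $\mathcal H$ the identity
\[
\Pi(1+\bar f)(1+f_t)\Pi=(1+\Pi\bar f\Pi)(1+Z_f^*Z_{f_t})(1+\Pi f_t\Pi).
\]
Taking determinants and expanding in exterior powers gives
\[
C_F(t)=\sum_{n\ge1}c_n\int_{(\R\setminus B)^n\times B^n}|T_n^F|^2e^{it\Sigma}\,dp\,dq,\qquad t\in\R .
\]
Thus $\rho_F(\lambda)\,d\lambda$ dominates the image under $\Sigma$ of the measure $2\pi c_2|T_2^F|^2dp\,dq$ on the open set $\Omega=(\R\setminus B)^2\times(-\pi,\pi)^2$.

Suppose that $\rho_F(\lambda)=0$. If $T_2^F$ were nonzero at a point of $\Omega\cap\{\Sigma=\lambda\}$, the continuous function $\rho_F$ would be bounded away from zero near $\lambda$. So $T_2^F$ vanishes on this nonempty open subset of the hyperplane $\Sigma=\lambda$, and hence on the whole hyperplane. Take
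\[
p=(s+\xi,\,-s+\lambda-\xi),\qquad q=(s,-s),
\]
and let $s\to\infty$. The operator $T_f-f$ is compact, and $e_{\pm s}\to0$ weakly in $L_2(I)$. Therefore $T_2^F(p,q)$ tends to $D_f\hat f(\xi)\hat f(\lambda-\xi)$. This product must vanish for all real $\xi$, which is impossible because $\hat f$ is a nonzero entire function.

(2) Write $f=\varepsilon u^2$, where $\varepsilon=\pm1$ and $u\ge0$. In both cases the operator $1+\varepsilon uKu$ is positive and invertible. Hence $D_f\ne0$ and $T_f=\varepsilon u(1+\varepsilon uKu)^{-1}u$. It follows that $T_1^F(\pi,\pi)\ne0$, and \eqref{kappa} gives $\kappa=1$.

(3) Fix $m\ge0$. We construct $f$ with $\kappa=m+1$. For small real $f$ supported in $I$, introduce the $2\times2$ matrices
\[
M_{r,s}=\bigl[\langle T_fx^se_q,x^re_p\rangle\bigr]_{p,q\in\{\pi,-\pi\}} .
\]
Up to unimodular factors, their entries are the derivatives $\partial_p^r\partial_q^sT_f$ at the four points $(\pm\pi,\pm\pi)$. The operator $T_f$ is self-adjoint and commutes with complex conjugation. Hence $M_{s,0}=M_{0,s}^*$, and we can write
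\[
M_{0,s}=\begin{pmatrix}\theta_s&\gamma_s\\ \overline{\gamma_s}&\overline{\theta_s}\end{pmatrix}.
\]
The commutator $[x,K]$ has kernel $\pi^{-1}\sin\pi(x-y)$, and $[x,T_f]=-T_f[x,K]T_f$. Therefore
\begin{equation}\label{commutator}
M_{r+1,s}-M_{r,s+1}=\frac{i}{2\pi}M_{r,0}\begin{pmatrix}1&0\\0&-1\end{pmatrix}M_{0,s}.
\end{equation}

The map $f\mapsto(\operatorname{Re}\theta_s,\gamma_s)_{s=0}^m$ is smooth near $f=0$. Its differential at $0$ is
\[
f\mapsto\Bigl(\int x^sf(x)\,dx,\ \int x^se^{-2\pi ix}f(x)\,dx\Bigr)_{s=0}^m .
\]
The functions $x^s$, $x^s\cos2\pi x$ and $x^s\sin2\pi x$ are linearly independent. The differential thus maps a suitable finite-dimensional space of real functions in $C_c^\infty(-\ell,\ell)$ bijectively onto $(\R\times\C)^{m+1}$. By the inverse function theorem, this space contains a small $f$ such that
\[
\operatorname{Re}\theta_s=\gamma_s=0\quad(s<m),\qquad\operatorname{Re}\theta_m\ne0 .
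\]

We claim that $M_{r,s}=0$ whenever $r+s<m$. Let $j<m$, and suppose that the claim holds for $r+s<j$. By \eqref{commutator}, the matrices $M_{r,s}$ with $r+s=j$ are all equal. In particular, $M_{0,j}=M_{j,0}=M_{0,j}^*$, so $\theta_j$ is real. Hence $M_{0,j}=0$, and the claim follows by induction.

Thus $T_f(p,q)$ vanishes to order at least $m$ at the four points, and to order exactly $m$ at $(\pi,\pi)$. By \eqref{ff-mult}, we have $r_v\ge nm$ for every $v\in\mathcal V_n$, with equality for $v=(\pi,\pi)\in\mathcal V_1$. Formula \eqref{kappa} gives $\kappa=m+1$.

(4) For $f=z1_I$ we have $T_f=z(1+zK)^{-1}$. For $m\ge1$, put
\[
J_m^\pm=\det\bigl[\partial_p^r\partial_q^sT_f(\pm\pi,\mp\pi)\bigr]_{r,s=0}^{m-1}.
\]
The function $z^{-m}J_m^\pm$ is analytic for $|z|<1$. Its value at $z=0$ is
\[
\det\Bigl[\int_{-\ell}^\ell x^{r+s}e^{\mp2\pi ix}\,dx\Bigr]_{r,s=0}^{m-1}.
\]
This is an entire function of $\ell$, asymptotic to a positive multiple of $\ell^{m^2}$ as $\ell\to0$. Choosing first $\ell>0$ and then $z\in(0,1)$ outside countable sets, we ensure that all the $J_m^\pm$ are nonzero.

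Let $v\in\mathcal V_m$ be the vertex with all $p_j=\pm\pi$ and all $q_j=\mp\pi$. By the Cauchy--Binet formula, the Taylor expansion of $T_m^F$ at $v$ begins with a nonzero multiple of
\[
J_m^\pm\prod_{j<l}(p_j-p_l)(q_j-q_l).
\]
Hence $r_v=m(m-1)$. By \eqref{order} and assertion (2) of Theorem \ref{main}, the function $G_{\pm m}$ has order exactly $2m^2-2$ at $\pm2\pi m$. This gives the required jump. $\blacksquare$

\begin{remark}
Rapid decay of $f$ cannot replace compact support in Corollaries \ref{cor-sing}--\ref{cor-sine}. Let $f\neq0$ be a real Schwartz function with $\hat f=0$ on $[-2\pi,2\pi]$. For the sine process we then have $\Pi f\Pi=0$. The correlation function of $\Psi_{1+f}$ equals $\det(1+\Pi ff_t\Pi)-1=O(\|ff_t\|_{L_1})$, which decays faster than every power of $t$.
\end{remark}

\subsection{Additive functionals and proof of Corollary \ref{cor-erg}}
Let $S_f(X)=\sum_{x\in X}f(x)$. Differentiating \eqref{ff-mult} for $\Psi_{1+zf}$ at $z=0$ gives $T_1^{S_f}(p,q)=\hat f(p-q)$. In our normalization, Soshnikov's formula \cite{Soshnikov} reads
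\[
\rho_{S_f}(\lambda)=\frac1{2\pi}|\hat f(\lambda)|^2\,\bigl|(B+\lambda)\setminus B\bigr| .
\]
For the sine process this is \eqref{main-formula} with
\[
E=|\hat f|^2,\qquad G_0=\frac{|\hat f|^2}{2\pi},\qquad G_{\pm1}=\frac{|\hat f|^2}{4\pi}
\]
on the real line, and with all other $G_m$ equal to zero. For $B=[0,1]\cup[2,4]$, the measure of $(B+\lambda)\setminus B$ is constant near $\lambda=2$, although $2$ is a difference of endpoints. Condition \eqref{nonres} therefore cannot be omitted from Corollary \ref{cor-sing}.

We now prove Corollary \ref{cor-erg}. For every local $F$,
\begin{equation}\label{fejer}
V_F(\tau)=\frac2\pi\int_\R\frac{\sin^2(\lambda\tau/2)}{\lambda^2}\rho_F(\lambda)\,d\lambda,
\end{equation}
and so $V_F(\tau)/\tau\to\rho_F(0)$. The sine kernel is symmetric, which gives $T_f(p,q)=T_f(-q,-p)$. By density, $T_1^F(\pi,\pi)=T_1^F(-\pi,-\pi)$ for every $F\in\mathscr L(I)$.

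Put $c=T_1^F(\pi,\pi)/2\ell$ and $F_0=F-c\,\#_I$. Then $T_1^{F_0}$ vanishes at $(\pi,\pi)$ and at $(-\pi,-\pi)$. By \eqref{order}, the function $G_0$ associated with $F_0$ is $O(\lambda^2)$. Hence $\rho_{F_0}$ is of class $C^2$ near $0$. Both $V_F$ and $V_{\#_I}$ are $o(\tau)$, so $\rho_{F_0}(0)=0$. Since $\rho_{F_0}\ge0$, we conclude that $\rho_{F_0}(\lambda)=O(\lambda^2)$. By \eqref{fejer}, the variance $V_{F_0}$ is bounded. $\blacksquare$

\medskip
\textbf{Question.} If $B$ is a finite union of intervals violating \eqref{nonres}, can a nonconstant local functional have an infinitely differentiable spectral density?

\section{Bounds for interpolation and for the number of particles}\label{sec-bounds}

We prove here the two estimates used in Lemma \ref{ff}. The first holds uniformly in the positions of the points, however close together they are.

\begin{lemma}\label{interp}
There is a constant $C$, depending only on $B$ and $I$, with the following property. For any $N$-point set $X\subset I$ and any $q\in\C$, there exists $u\in\mathcal H$ such that $u=e_q$ on $X$ and
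\[
\|u\|\le\bigl(C(1+|q|)\bigr)^Ne^{C|q|}.
\]
\end{lemma}

For $N=0$ take $u=0$. Let $X=\{x_1,\dots,x_N\}$ with $N\ge1$. Fix $c\in\R$ and $\delta>0$ such that $[c,c+2\delta]\subset B$ and $\delta\ell\le1/2$. The points $z_j=e^{i\delta x_j/N}$ are distinct and lie in the disc $|z-1|\le1/(2N)$. In this disc $|\log z|\le1/N$.

For $s\in[c,c+\delta]$, set $\alpha=N(q-s)/\delta$. Let
\[
P_s(z)=\sum_{m=0}^{N-1}a_m\prod_{j=1}^m(z-z_j)
\]
be the Newton polynomial interpolating $z^\alpha$ at $z_1,\dots,z_N$. By the Hermite--Genocchi formula, $m!\,|a_m|$ is at most the maximum over the disc of the modulus of the $m$-th derivative of $z^\alpha$. With $y=1+|\alpha|/N$, this gives
\[
|a_m|\le\frac{(N+|\alpha|)^m}{m!}\,e^{y}\le(ey)^Ne^{y}.
\]
All coefficients of $P_s$ in the monomial basis are therefore bounded by $(2ey)^Ne^y$. Put
\[
u(x)=\frac1\delta\int_c^{c+\delta}e^{isx}P_s\bigl(e^{i\delta x/N}\bigr)\,ds .
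\]
At $x=x_j$ the integrand equals $e^{iqx_j}$. The Fourier transform of $u$ is supported in $[c,c+2\delta]$. Plancherel's theorem, applied to each monomial of $P_s$, gives
\[
\|u\|\le N\sqrt{2\pi/\delta}\,(2ey_0)^Ne^{y_0},\qquad y_0=1+\frac{|q|+|c|+\delta}{\delta}.
\]
This proves Lemma \ref{interp}. $\blacksquare$

\medskip
The second estimate is a weak form of the standard bounds on overcrowding.

\begin{lemma}\label{count}
We have $\log\E e^{s\#_I}=o(s^2)$ as $s\to+\infty$.
\end{lemma}

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $K$. The Taylor polynomial of the kernel in $x-y$ of degree less than $j$ defines an operator of rank at most $j$. Estimating the remainder, we get $\lambda_{j+1}\le C^{j+1}/j!$. Hence, for every $M>0$, there is a constant $C_M$ such that $\lambda_j\le e^{C_M-Mj}$ for all $j$. Since $\E e^{s\#_I}=\det(1+(e^s-1)K)$, we have
\begin{multline*}
\log\E e^{s\#_I}\le\sum_{j\ge1}\log\bigl(1+e^{s+C_M-Mj}\bigr)\\
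\le\frac1M\int_0^\infty\log\bigl(1+e^{s+C_M-y}\bigr)\,dy=\frac{s^2}{2M}+O(s).
\end{multline*}
As $M$ is arbitrary, Lemma \ref{count} follows. $\blacksquare$

\end{document}
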